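# An elementary proof of a corrected oracle inequality for penalised projection estimation of Lévy densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the oracle-type risk bound of Ueltzhöfer and Klüppelberg (2011) for penalised projection estimators of a Lévy density from high-frequency observations. Two counterexamples show that the bound is false in its published generality. Under the published hypotheses, we prove it with one additional term, an explicit discretisation error. This term is absorbed, and the published inequality holds unchanged, if the Lévy density belongs to $\mathcal W^{1,2}$ on a neighbourhood of the domain of estimation. The proof is short and uses no concentration inequality for empirical processes or $U$-statistics. A summation by parts reduces the estimation error to the empirical variance in the penalty and a real-valued martingale.

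**Keywords:** Lévy density, model selection, oracle inequality, pathwise inequality, discretisation error

**AMS Subject Classification:** 60G51, 62G07, 60G42

## 1. Introduction

### 1.1. Lévy processes

An increment of a Lévy process over a short time interval is a noisy measurement of the big jump which that interval may contain. The noise comes from drift, Brownian motion and small jumps. An estimator of the jump distribution based on increments therefore has a discretisation error as well as a sampling error.

Let $X$ be a $d$-dimensional Lévy process with $X_0=0$, whose Lévy measure $F$ has a density $f$. For $\eta>0$, the Lévy–Itô decomposition (Sato 1999, Theorem 19.2) gives
$$X=U+Y .$$
Here $Y$ is the compound Poisson process of the jumps with Euclidean norm $|x|>\eta$, and $U$ is an independent Lévy process with jumps bounded by $\eta$.

### 1.2. Methodology

Penalised projection estimation computes one estimator in each of several finite-dimensional spaces and lets the data choose among them; see Birgé and Massart (1997) and Barron, Birgé and Massart (1999). Reynaud-Bouret (2003) analysed the method for Poisson intensities, and Figueroa-López and Houdré (2006) did so for Lévy densities with observed jumps. Ueltzhöfer and Klüppelberg (2011), henceforth UK, treat discrete observations. Their main result, Theorem 3.3, is an oracle-type risk bound.

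These proofs rest on concentration inequalities of the type due to Talagrand (1996). UK use the version of Massart (2000). They also apply Bernstein's inequality, compare the empirical variance with its mean, and count the increments that are not explained by a single big jump. For density estimation, Lerasle, Magalhães and Reynaud-Bouret (2016) use exponential inequalities for degenerate $U$-statistics instead.

Our proof needs none of these steps. Expanding the squared estimation error gives diagonal terms, which form the empirical variance in the penalty, and off-diagonal terms, which summation by parts bounds by a real martingale. Apart from basic facts on Lévy processes, we only quote the maximal inequality for non-negative supermartingales.

We do not prove UK's theorem as printed, because it is false. Its proof applies Proposition 2.1 of Figueroa-López (2011), which requires $f$ to be Lipschitz on an open set containing the domain of estimation. UK only assume that $f$ is bounded away from the origin. Under UK's hypotheses, we prove their bound with an added discretisation term. Under the omitted Lipschitz condition, or a weaker Sobolev condition, we obtain their bound exactly, in every dimension and for all their penalty constants.

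Deterministic inequalities have been used before to control martingales. Beiglböck and Siorpaes (2015) prove the Burkholder–Davis–Gundy inequalities in this way, and Rakhlin and Sridharan (2015) reduce the norm of a vector martingale to a real martingale. Summation by parts against a running maximum is used by Ivgi, Hinder and Carmon (2023, Lemmas 2 and 5). Our Lemma A.1 combines these ideas. It has coefficient one in front of the root of the quadratic variation, which is what covers the whole range of UK's penalties. For other martingale inequalities in Hilbert spaces, see Janz (2026).

Section 2 defines the estimator, Section 3 states the risk bounds, and Section 4 gives the counterexamples. The proofs are collected in the appendix.

## 2. Penalised projection estimation

### 2.1. The statistical problem

At stage $n$, we observe the increments $\Delta_j^nX:=X_{j\Delta_n}-X_{(j-1)\Delta_n}$ for $j=1,\dots,T_n/\Delta_n$, where $T_n/\Delta_n$ is an integer. Throughout, as in UK,
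$$T_n\to\infty\qquad\text{and}\qquad\kappa:=\sup_nT_n\Delta_n<\infty ,$$
and $f$ is bounded outside each neighbourhood of the origin. The domain of estimation $\mathbb D\subset\mathbb R^d\setminus\{0\}$ is a finite union of compact $d$-dimensional intervals, with volume $v>0$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mathbb D)$, and $\|\cdot\|_\infty$ for the supremum over $\mathbb D$. Test functions $g$ are bounded Borel functions on $\mathbb D$, extended by zero. For these, set
$$F(g):=\langle f,g\rangle,\qquad \hat F^n(g):=\frac1{T_n}\sum_{j=1}^{T_n/\Delta_n}g(\Delta_j^nX).$$

### 2.2. Projection estimation

Let $\{\mathbb S_m:m\in M\}$ be linear spaces of test functions, called sieves, with finite dimensions $d_m\ge1$. Let $\mathfrak D_m$ be the smallest constant such that $\|g\|_\infty^2\le\mathfrak D_m\|g\|^2$ on $\mathbb S_m$. We assume that it is finite. This follows from UK's Assumption 3.1, under which the functions in $\mathbb S_m$ are Lipschitz on the cells of a finite partition.

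Let $\mathcal P_m$ be the orthogonal projection onto $\mathbb S_m$, and let $(g_{m,k})_{k\le d_m}$ be an orthonormal basis. The projection estimator and the empirical variance are
$$\hat f_m^n:=\sum_k\hat F^n(g_{m,k})\,g_{m,k},\qquad \hat V_m^n:=\sum_k\hat F^n(g_{m,k}^2).$$
The function $\phi_{m,x}:=\sum_kg_{m,k}(x)g_{m,k}\in\mathbb S_m$ satisfies $\langle g,\phi_{m,x}\rangle=g(x)$ for all $g\in\mathbb S_m$. Taking $g=\phi_{m,x}$ shows that $\sum_kg_{m,k}^2(x)=\|\phi_{m,x}\|^2\le\mathfrak D_m$. Integration over $\mathbb D$ gives
$$1\le d_m\le v\,\mathfrak D_m. \tag{1}$$

### 2.3. Penalisation and model selection

Let $M_n:=\{m\in M:\mathfrak D_m\le T_n\}$. We consider those $n$ for which this set is non-empty. Given a penalty $\mathrm{pen}_n(m)\ge0$ computed from the observations, choose
$$m_n^{\rm pen}\in\operatorname*{arg\,min}_{m\in M_n}\big\{-\|\hat f_m^n\|^2+\mathrm{pen}_n(m)\big\}, \tag{2}$$
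with ties broken in a fixed order. The penalised projection estimator (PPE) is $\hat f^n_{\rm pen}:=\hat f^n_{m_n^{\rm pen}}$.

## 3. Error bounds

### 3.1. Oracle inequality

We keep UK's condition on the number of sieves. By Equation (1), it makes each $M_n$ finite.

**Assumption 3.1** (polynomial family of sieves). *There are $\zeta_1>0$ and $\zeta_2\ge0$ with $\#\{m\in M:d_m=l\}\le\zeta_1l^{\zeta_2}$ for every $l\in\mathbb N$.*

For $c_1>1$ and $c_2,c_3,c_4>0$, UK use the penalty
$$\mathrm{pen}_n(m)=\frac{c_1\hat V_m^n}{T_n}+c_2\Big(\frac{\mathfrak D_m}{T_n}\vee\frac{\mathfrak D_m^4}{T_n^3}\Big)+c_3\Big(\frac{\mathfrak D'_m}{T_n}\vee\frac{\mathfrak D_m'^4}{T_n^3}\Big)+c_4\Big(\frac{d_m}{T_n}\vee\frac{d_m^4}{T_n^3}\Big). \tag{3}$$
The constant $\mathfrak D'_m\ge0$ bounds derivatives within single cells and is zero for step functions. UK's Theorem 3.3 asserts that, for some finite $K_1,K_2$ and all $n$,
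$$E\|f-\hat f^n_{\rm pen}\|^2\le K_1\inf_{m\in M_n}\Big(\|f-\mathcal P_mf\|^2+E[\mathrm{pen}_n(m)]\Big)+\frac{K_2}{T_n}. \tag{4}$$

To state the correction, put $\eta:=\frac14\min_{x\in\mathbb D}\max_i|x_i|$ and take $U$ as in Section 1.1. Let $f_\eta:=f\,\mathbf 1_{\{|x|>\eta\}}$ and $H:=\sup f_\eta<\infty$. The *smoothed density* and the *discretisation error* are
$$\bar f_\Delta(x):=E[f_\eta(x-U_\Delta)],\qquad\beta_n:=\|f-\bar f_{\Delta_n}\|.$$
On $\mathbb D$, both $f$ and $\bar f_\Delta$ take values in $[0,H]$.

**Theorem 3.2** (oracle-type risk bound for PPE). *In the setting of Section 2, let Assumption 3.1 hold. Suppose that, for some $c_1>1$ and $c_2>0$,*
$$\mathrm{pen}_n(m)\ge\frac{c_1\hat V_m^n+c_2\mathfrak D_m}{T_n}\qquad(m\in M_n), \tag{5}$$
*as is the case for every penalty (3). Then, for all $n$,*
$$E\|f-\hat f^n_{\rm pen}\|^2\le K_1\inf_{m\in M_n}\Big(\|f-\mathcal P_mf\|^2+E[\mathrm{pen}_n(m)]\Big)+K_2\Big(\frac1{T_n}+\beta_n^2\Big). \tag{6}$$
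*Here $K_1=4/\min(1,c_1-1)$, and $K_2<\infty$ depends only on $c_1,c_2,\zeta_1,\zeta_2,\kappa,\mathbb D$ and the law of $X$.*

The proof is in Appendix A.1. It needs no derivatives of the functions in $\mathbb S_m$, and it does not use the quartic terms or the terms with $c_3$ and $c_4$ in Equation (3).

**Remark 1.** The target $f$ enters the proof only through the bounds $0\le f\le H$ and through $\beta_n$. We may therefore replace it by $\bar f_{\Delta_n}$, for which $\beta_n$ becomes zero. Under the hypotheses of Theorem 3.2 alone, Equation (4) thus holds with $\bar f_{\Delta_n}$ in place of $f$ on both sides.

### 3.2. Estimation of Sobolev-type smooth Lévy densities

Since $\Delta_n\le\kappa/T_n$, Equation (6) reduces to Equation (4) whenever $\beta_n^2=O(\Delta_n)$. We give two sufficient conditions, and do not claim that either is necessary.

**Corollary 3.3** (the bound of UK). *Let the hypotheses of Theorem 3.2 hold, together with one of the following conditions.*

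(i) *There is an open set $G\supset\mathbb D$ with $f\in\mathcal W^{1,2}(G)$. This holds in particular if $f$ is Lipschitz on a neighbourhood of $\mathbb D$.*

(ii) *There is $K<\infty$ with $|E[\hat F^n(\mathbf 1_A)]-F(A)|\le K\Delta_n$ for all $n$ and all finite unions $A$ of intervals in $\mathbb D$.*

*Then Equation (4) holds for all $n$, with $K_1=4/\min(1,c_1-1)$ and some $K_2<\infty$.*

The proof is in Appendix A.2. Condition (i) is weaker than the Lipschitz hypothesis in the result of Figueroa-López (2011) that UK cite. Condition (ii) is what UK's bias estimate (A9) asserts for indicator functions, up to an $O(\Delta_n)$ modification of $E[\hat F^n]$. Hence the corollary also covers every process for which that estimate holds for step functions, with a constant independent of the partition.

## 4. Counterexamples

The term $\beta_n^2$ cannot be deleted from Equation (6). Both examples below have $d=1$ and $\mathbb D=[1,2]$, and they satisfy all hypotheses of UK's Theorem 3.3.

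**Proposition 4.1** (failure of the uncorrected bound). *Let the penalty be given by Equation (3).*

(a) *Let $X=\sigma W+Y$, where $W$ is a Wiener process, $Y$ is an independent compound Poisson process with Lévy density $f=\mathbf 1_{[1,2]}$, and $\sigma^2>100(c_1+c_2+c_4)$. Let $\mathbb S_m$ consist of the step functions on $m$ cells of equal length, and let $T_n=n$ and $\Delta_n=1/n$. Then $E\|f-\hat f^n_{\rm pen}\|^2$ is of exact order $T_n^{-1/2}$, whereas the right-hand side of Equation (4) is $O(T_n^{-1})$.*

(b) *There are a Lévy process without Brownian part, a family of sieves and a sampling scheme such that, for every choice of $c_1,\dots,c_4$,*
$$\liminf_nT_n^{1/2}E\|f-\hat f^n_{\rm pen}\|^2>0,$$
*whereas the right-hand side of Equation (4) is $O(T_n^{-1}\log T_n)$.*

The proof is in Appendix A.3. In (a), Brownian motion smooths the jumps of $f$ at the boundary of $\mathbb D$, and the PPE fits the resulting boundary layer. Since $f$ is constant on $\mathbb D$, this example also contradicts the rate $T_n^{-2/3}$ which UK's Theorem 3.7 asserts for $k=d=1$. Part (b) shows that larger penalty constants cannot repair Equation (4).

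## Appendix A. Proofs

The sources of Lemma A.1 are discussed in Section 1.2. Lemma A.2 is the usual conditioning on the number of big jumps, as in Rüschendorf and Woerner (2002), Figueroa-López (2011) and UK. Lemma A.3 is the standard exponential supermartingale argument (cf. Freedman 1975). The expansion of the criterion in Step 3 is also standard (cf. Figueroa-López and Houdré 2006, Lemma 7.1).

We drop the index $n$ and write
$$N:=T/\Delta,\qquad\xi_j:=\Delta_j^nX,\qquad\mu(g):=E[\hat F(g)]=\Delta^{-1}E[g(X_\Delta)],\qquad\nu:=\hat F-F.$$
Constants $C$ may change from line to line and do not depend on $m$ or $n$. We set $0/0:=0$.

### A.1. Proof of Theorem 3.2

**Lemma A.1** (pathwise inequality). *For vectors $y_1,\dots,y_N$ in a real Hilbert space, put $s_k:=\sum_{j\le k}y_j$, $r_k:=\max_{0\le j\le k}\|s_j\|$ and $u_j:=s_{j-1}/r_{j-1}$. Then*
$$\|s_N\|\le\Big(\sum_{j\le N}\|y_j\|^2\Big)^{1/2}+4\max_{k\le N}\Big|\sum_{j\le k}\langle u_j,y_j\rangle\Big|.$$

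*Proof.* Let $Q:=\sum_{j\le N}\|y_j\|^2$, $A_k:=\sum_{j\le k}\langle u_j,y_j\rangle$ and $A^*:=\max_k|A_k|$. Expand the square and sum by parts. Since $r_j$ is non-decreasing,
$$\|s_k\|^2-\sum_{j\le k}\|y_j\|^2=2\sum_{j\le k}r_{j-1}(A_j-A_{j-1})=2r_{k-1}A_k-2\sum_{j<k}(r_j-r_{j-1})A_j\le4r_NA^*.$$
Maximising over $k$ gives $r_N^2\le Q+4r_NA^*$, and hence $r_N\le\sqrt Q+4A^*$. ∎

**Lemma A.2** (one increment). *There is $L<\infty$, depending only on $\mathbb D$ and the law of $X$, such that for all $\Delta>0$ and all test functions $g$,*
$$|\mu(g)-\langle\bar f_\Delta,g\rangle|\le L\Delta\|g\|_\infty.$$

*Proof.* Let $S$ be a coordinate of $U$ or of $-U$. Its jumps are bounded by $\eta$, so $E[e^{\theta S_\Delta}]=e^{\Delta\psi(\theta)}$ with $\psi$ given by the Lévy–Khintchine formula (Sato 1999, Theorem 25.17). For $\theta\ge0$ and $|z|\le\eta$ we have $e^{\theta z}-1-\theta z\le\theta^2z^2e^{\eta\theta}$. Thus $\psi(\theta)\le Ce^{2\eta\theta}$ for some $C\ge0$.

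For $\Delta\le1$, Markov's inequality with $e^{2\eta\theta}=1/\Delta$ gives $P(S_\Delta\ge4\eta)\le e^C\Delta^2$. For $\Delta>1$ this is trivial. By the choice of $\eta$, it follows that $P(U_\Delta\in\mathbb D)\le2de^C\Delta^2$.

Let $\lambda:=\int f_\eta$, and split $E[g(X_\Delta)]$ according to the number of jumps of $Y$ in $[0,\Delta]$. The cases of no jump and of at least two jumps together contribute at most $(2de^C+\lambda^2)\Delta^2\|g\|_\infty$ in absolute value. Exactly one jump contributes
$$\Delta e^{-\lambda\Delta}\int E[g(U_\Delta+z)]f_\eta(z)\,\mathrm dz=\Delta e^{-\lambda\Delta}\langle\bar f_\Delta,g\rangle .$$
Finally, $1-e^{-\lambda\Delta}\le\lambda\Delta$ and $|\langle\bar f_\Delta,g\rangle|\le\lambda\|g\|_\infty$. ∎

Put
$$\mathcal B:=\{g:\|g\|\le1,\ \|g\|_\infty\le\sqrt T\},\qquad a:=\sqrt T\beta+H+2L\kappa .$$

**Lemma A.3** (real martingales). *Let $u_1,\dots,u_N$ be random elements of $\mathcal B$ in a fixed finite-dimensional space, where $u_j$ is a measurable function of $\xi_1,\dots,\xi_{j-1}$. Set*
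$$B_k:=\frac1{\sqrt T}\sum_{j\le k}\big(u_j(\xi_j)-\Delta F(u_j)\big),\qquad Z(u):=\max_{k\le N}|B_k|.$$
*Then $P(Z(u)>a+x)\le2e^{-x}$ for all $x\ge0$.*

*Proof.* For $g\in\mathcal B$, Lemma A.2 and $T\Delta\le\kappa$ give
$$\mu(g^2)\le H+L\kappa,\qquad\sqrt T\,|\mu(g)-F(g)|\le\sqrt T\beta+L\kappa.$$
Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$E\big[e^{\pm g(\xi_1)/\sqrt T}\big]\le1\pm\frac{\Delta\mu(g)}{\sqrt T}+\frac{\mu(g^2)}N\le\exp\Big(\pm\frac{\Delta F(g)}{\sqrt T}+\frac aN\Big).$$
The $\xi_j$ are i.i.d., so both sequences $\exp(\pm B_k-ka/N)$ are non-negative supermartingales starting at one. By the maximal inequality, each ever exceeds $e^x$ with probability at most $e^{-x}$. ∎

We now prove the theorem. For $m\in M_n$, let $w_m:=f-\mathcal P_mf$ and $\chi_m:=\|\hat f_m-\mathcal P_mf\|$, so that $\|f-\hat f_m\|^2=\|w_m\|^2+\chi_m^2$. By Equation (1), $T\ge1/v$, and hence $\Delta\le\kappa v$.

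*Step 1: the penalty dominates the noise.* Apply Lemma A.1 in $\mathbb S_m$ to $y_j:=\phi_{m,\xi_j}-\Delta\mathcal P_mf$. We have
$$s_N=T(\hat f_m-\mathcal P_mf),\qquad\sum_j\|\phi_{m,\xi_j}\|^2=T\hat V_m,\qquad\langle u_j,y_j\rangle=u_j(\xi_j)-\Delta F(u_j).$$
Each $u_j$ depends only on $\xi_1,\dots,\xi_{j-1}$ and lies in the unit ball of $\mathbb S_m$. This ball is contained in $\mathcal B$, because $\mathfrak D_m\le T$. Lemma A.1 and Minkowski's inequality give
$$\sqrt T\chi_m\le\hat V_m^{1/2}+\sqrt\Delta\,\|f\|+4Z(u). \tag{A1}$$

Next, take the constant sequence $u_j':=w_m/(\|w_m\|+\|w_m\|_\infty/\sqrt T)\in\mathcal B$. By Equation (1), $\|w_m\|_\infty\le H+\sqrt{\mathfrak D_m}\|f\|\le2H\sqrt{v\mathfrak D_m}$. Therefore
$$\sqrt T\,|\nu(w_m)|\le\Big(\|w_m\|+2H\sqrt{v\mathfrak D_m/T}\Big)Z(u'). \tag{A2}$$

Let $Z_m:=Z(u)\vee Z(u')$ and $c:=(1+c_1)/2$, so that $1<c<c_1$. We square Equation (A1) and use $2xy\le\theta x^2+y^2/\theta$ in both bounds. This gives a constant $C_0>0$ with
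$$c\chi_m^2+2|\nu(w_m)|\le\frac12\|w_m\|^2+\frac1T\Big(c_1\hat V_m+\frac{c_2}2\mathfrak D_m+C_0(1+Z_m^2)\Big).$$
Define
$$R:=\frac1T\max_{m\in M_n}\Big(C_0(1+Z_m^2)-\frac{c_2}2\mathfrak D_m\Big)_+ .$$
By Equation (5), for all $m\in M_n$ simultaneously,
$$c\chi_m^2+2|\nu(w_m)|\le\tfrac12\|w_m\|^2+\mathrm{pen}(m)+R. \tag{A3}$$

*Step 2: the remainder.* Put $\delta:=(c_2/(6C_0))^{1/2}$ and $J_m:=(Z_m-a-\delta\sqrt{\mathfrak D_m})_+$. Then $Z_m^2\le3(a^2+\delta^2\mathfrak D_m+J_m^2)$, so
$$TR\le C_0\Big(1+3a^2+3\sum_{m\in M_n}J_m^2\Big).$$
Lemma A.3 gives $P(J_m>x)\le4e^{-x-\delta\sqrt{\mathfrak D_m}}$, and hence $E[J_m^2]\le8e^{-\delta\sqrt{\mathfrak D_m}}$. By Equation (1) and Assumption 3.1,
$$\sum_{m\in M_n}E[J_m^2]\le8\zeta_1\sum_{l\ge1}l^{\zeta_2}e^{-\delta\sqrt{l/v}}<\infty .$$
Consequently,
$$E[R]\le C(T^{-1}+\beta^2). \tag{A4}$$

*Step 3: model selection.* We have $\|\hat f_m\|^2=\|\mathcal P_mf\|^2+2\nu(\mathcal P_mf)+\chi_m^2$. Add $\|f\|^2+2\nu(f\mathbf 1_{\mathbb D})$, which does not depend on $m$, to the criterion (2). This shows that $m^{\rm pen}$ minimises
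$$\Gamma(m):=\|w_m\|^2-\chi_m^2+2\nu(w_m)+\mathrm{pen}(m).$$
By Equation (A3),
$$\tfrac12\|w_m\|^2+(c-1)\chi_m^2-R\;\le\;\Gamma(m)\;\le\;\tfrac32\|w_m\|^2+2\,\mathrm{pen}(m)+R .$$
Use the left inequality at $m^{\rm pen}$ and the right one at an arbitrary $m\in M_n$. We obtain
$$\tfrac12\min(1,c_1-1)\,\|f-\hat f_{\rm pen}\|^2\le2\big(\|w_m\|^2+\mathrm{pen}(m)+R\big).$$
Taking expectations and inserting Equation (A4) proves Equation (6). ∎

### A.2. Proof of Corollary 3.3

It suffices to show that $\beta^2\le C\Delta$.

(i) Choose $\rho\in\,]0,\eta]$ such that $G$ contains the closed $\rho$-neighbourhood of $\mathbb D$. On this neighbourhood, $f_\eta=f$. For $|z|\le\rho$, integrating the gradient along segments, after mollification, gives
$$\|f_\eta(\cdot-z)-f\|\le|z|\,\|\nabla f\|_{L^2(G)}.$$
For $|z|>\rho$, the left-hand side is at most $H\sqrt v\le H\sqrt v\,|z|/\rho$. By Jensen's inequality,
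$$\beta^2\le E\|f_\eta(\cdot-U_\Delta)-f\|^2\le C\,E|U_\Delta|^2.$$
As $U$ has bounded jumps, $E|U_\Delta|^2\le C(\Delta+\Delta^2)\le C\Delta$.

(ii) By Lemma A.2, $|\int_A(\bar f_\Delta-f)|\le(K+L)\Delta$ for finite unions $A$ of intervals in $\mathbb D$. By approximation, the same holds for all Borel sets $A\subseteq\mathbb D$. Hence
$$\beta^2\le H\int_{\mathbb D}|\bar f_\Delta-f|\le2H(K+L)\Delta. \qquad ∎$$

### A.3. Proof of Proposition 4.1

In both examples, $\eta=1/4$ and $f_\eta=f$. The sieves consist of step functions, so $\mathfrak D'_m=0$. They also satisfy $\sum_kg_{m,k}^2=d_m$ on $\mathbb D$, so $\mathfrak D_m=d_m$ and $\hat V_m=d_m\hat F(\mathbf 1_{\mathbb D})$. Assumption 3.1 holds with $\zeta_1=1$ and $\zeta_2=0$.

(a) Here $d_m=m$ and $U=\sigma W$. Jensen's inequality gives $\beta^2\le E|U_\Delta|\le\sigma/\sqrt n$, so $\mu(\mathbf 1_{\mathbb D})\to1$ by Lemma A.2. Since $f\in\mathbb S_1$, the right-hand side of Equation (4) is $O(1/n)$. Theorem 3.2 bounds the risk by $O(n^{-1/2})$.

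For the lower bound, note that $f$ is constant on $\mathbb D$ and that $\hat f_1$ is the projection of every $\hat f_m$ onto the constants. By Pythagoras' theorem and Equation (2), for each $m\in M_n$,
$$\|f-\hat f_{\rm pen}\|^2\ge\|\hat f_{\rm pen}\|^2-\|\hat f_1\|^2\ge\|\hat f_m\|^2-\mathrm{pen}(m)-\|\hat f_1\|^2=\|\hat f_m-\hat f_1\|^2-\mathrm{pen}(m).$$
Take $m=\lceil\sqrt n/\sigma\rceil$ and let $I=[1,1+1/m[$ be the first cell. For $x\in I$,
$$\bar f_\Delta(x)\le P(U_\Delta\le\sigma/\sqrt n)=P(W_1\le1)<0.85.$$
Lemma A.2 yields $m\mu(\mathbf 1_I)\le0.85+Lm/n$. On $I$ we have $\hat f_m-\hat f_1=m\hat F(\mathbf 1_I)-\hat F(\mathbf 1_{\mathbb D})$. Thus, for large $n$,
$$E\|\hat f_m-\hat f_1\|^2\ge\frac1m\big(m\mu(\mathbf 1_I)-\mu(\mathbf 1_{\mathbb D})\big)^2\ge\frac1{100\,m}.$$
Moreover, $E[\mathrm{pen}(m)]=(c_1+c_2+c_4+o(1))\,m/n$. It follows that
$$\liminf_n\sqrt n\,E\|f-\hat f_{\rm pen}\|^2\ge\frac\sigma{100}-\frac{c_1+c_2+c_4}\sigma>0.$$

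(b) Let $h_k$ be the Rademacher function which alternates between $1$ and $-1$ on the $2^k$ equal cells of $\mathbb D$. The functions $1,h_1,h_2,\dots$ are orthonormal. Put
$$\alpha_k:=2^{-k/4}/6,\qquad f:=1+\sum_{k\ge1}\alpha_kh_k\ \text{ on }\mathbb D,$$
and $f:=0$ elsewhere. Since $\sum_k\alpha_k<1$, we have $0\le f\le2$. Let $X_t=t+Y_t$, where $Y$ is compound Poisson with Lévy density $f$. Take $\mathbb S_m:=\operatorname{span}\{1,h_1,\dots,h_m\}$, $T_n=2^n$ and $\Delta_n=2^{-n}$. The choice $m=2n$ shows that the right-hand side of Equation (4) is $O(n2^{-n})$.

Now $\bar f_\Delta(x)=f(x-\Delta)$, and $h_n(x+\Delta)=-h_n(x)$ for $x\in[1,2-\Delta[$. By Lemma A.2,
$$E[\hat F(h_n)]=-\alpha_n+O(2^{-n}),\qquad\operatorname{Var}[\hat F(h_n)]\le\mu(\mathbf 1_{\mathbb D})/T=O(2^{-n})=o(\alpha_n^2).$$
By Chebyshev's inequality, $\hat F(h_n)\le0$ with probability tending to one. For every $m$, the coefficient $\langle\hat f_m,h_n\rangle$ is either $0$ or $\hat F(h_n)$, whereas $\langle f,h_n\rangle=\alpha_n$. On that event, whichever model is selected,
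$$\|f-\hat f_{\rm pen}\|^2\ge\alpha_n^2=T_n^{-1/2}/36. \qquad ∎$$
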